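# A Short Proof of the Deng–Hu Error Bounds for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Hu bounded the effect of right-hand side perturbations on a semidefinite program whose constraint has a positive definite recession direction. We give a short, self-contained proof of their main theorem, which concerns small perturbations and a continuously differentiable objective that is uniformly convex of power type. One inequality gives both the Lipschitz bound for the optimal value and the Hölder bound for the optimal solution. The Hölder constant is smaller than the original one, and the admissible perturbations are twice as large. Their results on feasible sets, linear objectives and exact penalties follow from the same one-line lemma.

**Key words:** Error bounds, Recession direction, Semidefinite programming, Sensitivity analysis, Uniform convexity

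## 1. Introduction

Let $B_0,B_1,\ldots,B_n$ be real symmetric $m\times m$ matrices, let $B(x)=\sum_{i=1}^n x_iB_i$, and let $f:\mathbb R^n\to\mathbb R$ be convex. For each symmetric $m\times m$ matrix $P$, consider

$$\text{(P)}\qquad \text{minimize } f(x)\qquad\text{subject to } B(x)+B_0-P\succeq 0,$$

where $\succeq$ is the positive semidefinite order. The case $P=0$ is the unperturbed problem (SDP).

Assuming that some $B(\hat x)$ is positive definite, Deng and Hu [1] gave explicit estimates for the dependence of (P) on $P$. Their main result is [1, Theorem 2.3]. For a continuously differentiable objective that is uniformly convex of order $\beta$, it shows that near $P=0$ the optimal value is Lipschitz and the optimal solution is Hölder with exponent $1/\beta$.

Their proof has several stages. An error bound for convex inequalities from [2] gives a bound on the Hausdorff distance between feasible sets. Nearest-point projections then give the estimate for optimal values. The estimate for solutions is deduced from that one by a further projection and the triangle inequality.

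Here we keep track of the direction in which feasibility is restored. Translation by a suitable multiple of $\hat x$ carries one feasible set into the other. Substituting the translated solution into the optimality condition gives both estimates in one line. The proof of the main theorem needs no error bound, Hausdorff distance or projection. Our theorems are numbered like their counterparts in [1].

The ingredients have precedents.

- Moving along a recession direction to restore feasibility is a standard device. The error bound it yields is [1, Corollary 2.1]; see also [2, 3].
- Testing an optimality condition at a feasible point near the other solution is the classical way to compare metric projections onto two convex sets [4–6].
- The estimate that confines the solutions to a ball is that of [1, Lemma 2.2]. We reprove it where it is used.

Our contribution is to combine these so that the intermediate results of [1] are not needed. Later work treats error bounds for semidefinite constraints under other hypotheses [7–9], and the stability of optimal values in general spaces [10]. We know of no earlier proof of [1, Theorem 2.3] other than the original.

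We write $S(P)$, $V(P)$ and $X(P)$ for the feasible set, optimal value and solution set of (P), and identify $X(P)$ with its element when it is a singleton. We also put

$$X_\epsilon(P)=\{x\in S(P)\mid f(x)\le V(P)+\epsilon\},\qquad \rho(x,P)=\max\{-\lambda_{\min}[B(x)+B_0-P],\,0\}.$$

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbb B^n$ is the closed unit ball. The distance from a point to a set is denoted by $d$, and the Hausdorff distance by $d_\infty$. The matrices $P$ and $Q$ are always symmetric.

## 2. Error bounds

The hypothesis on the constraint is the one used in [1].

ASSUMPTION 1. For some unit vector $\hat x$ and some $\tau>0$, we have $\lambda_{\min}[B(\hat x)]=\tau^{-1}$.

LEMMA 2.1. *Under Assumption 1, if $t\ge0$ and $B(x)+B_0-P\succeq -tI$, then $x+\tau t\hat x\in S(P)$. In particular, $S(P)$ is nonempty, and*

$$y+\tau\|P-Q\|\,\hat x\in S(P)\qquad\text{for all } y\in S(Q). \tag{1}$$

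*Proof.* Add the inequality $B(\tau t\hat x)\succeq tI$ to the hypothesis. For (1), note that $B(y)+B_0-P\succeq Q-P\succeq-\|P-Q\|I$. □

The next two theorems are immediate consequences. They are not used in the proof of the main theorem.

THEOREM 2.1. *Under Assumption 1, for all $x$, $P$ and $Q$,*

$$d(x,S(P))\le\tau\rho(x,P)\qquad\text{and}\qquad d_\infty(S(P),S(Q))\le\tau\|P-Q\|.$$

*Proof.* For the first bound take $t=\rho(x,P)$ in Lemma 2.1. For the second use (1), and then (1) with $P$ and $Q$ exchanged. □

THEOREM 2.2. *Let Assumption 1 hold, and let $f(x)=c^Tx$, where $c^Tu>0$ for every $u\ne0$ with $B(u)\succeq0$. For any $P$ and $Q$, put $\kappa=\tau\|c\|\|P-Q\|$. Then*

(a) *$V(P)$ and $V(Q)$ are finite, and $|V(P)-V(Q)|\le\kappa$;*

(b) *$d(y,X_\epsilon(P))\le\tau\|P-Q\|$ for all $y\in X_\eta(Q)$, provided that $\eta>0$ and $\eta+2\kappa\le\epsilon$.*

*Proof.* Suppose that $x^k\in S(P)$ and $c^Tx^k\to-\infty$. Then $\|x^k\|\to\infty$, and a limit point $u$ of $x^k/\|x^k\|$ satisfies $B(u)\succeq0$ and $c^Tu\le0$. This is excluded, so the optimal values are finite.

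The translation in (1) raises $f$ by at most $\kappa$. Hence $V(P)\le V(Q)+\kappa$, and (a) follows by symmetry. The same translation sends $y\in X_\eta(Q)$ to a point of $S(P)$ with value at most $V(Q)+\eta+\kappa\le V(P)+\epsilon$. This gives (b). □

Part (b) includes the case $\kappa\le\epsilon/4$, $\eta<\epsilon/2$ stated in [1]. We turn to the main theorem, whose hypothesis on the objective is also taken from [1].

ASSUMPTION 2. The function $f$ is continuously differentiable, and for some $\alpha>0$ and $\beta>1$,

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\alpha\|y-x\|^\beta\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

Such a function is strictly convex and coercive. It therefore has a unique minimizer $X(P)$ on the nonempty closed convex set $S(P)$.

THEOREM 2.3. *Let Assumptions 1 and 2 hold. Fix $z\in S(0)$, put*

$$\mu=\max\left\{(2/\alpha)^{1/\beta},\ \big(2\|\nabla f(z)\|/\alpha\big)^{1/(\beta-1)}\right\},$$

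*and let $L$ be a Lipschitz constant of $f$ on $z+(\mu+1)\mathbb B^n$. If $\max\{\|P\|,\|Q\|\}\le\min\{\tau^{-1},(\tau L)^{-1}\}$, then*

$$|V(P)-V(Q)|+\alpha\|X(P)-X(Q)\|^\beta\le\tau L\|P-Q\|. \tag{3}$$

*Proof.* By symmetry we may assume that $V(P)\ge V(Q)$. Let $x=X(P)$, $y=X(Q)$ and $t=\tau\|P-Q\|$. By (1), $y+t\hat x\in S(P)$, so the optimality of $x$ gives $\nabla f(x)^T(y+t\hat x-x)\ge0$. Together with (2), this yields

$$V(P)-V(Q)+\alpha\|x-y\|^\beta\ \le\ \nabla f(x)^T(x-y)\ \le\ t\,\nabla f(x)^T\hat x. \tag{4}$$

It remains to show that $\nabla f(x)^T\hat x\le L$. By (1), $z+\tau\|P\|\hat x\in S(P)$. Since $\tau\|P\|\le1$ and $\tau L\|P\|\le1$, it follows that $f(x)\le f(z+\tau\|P\|\hat x)\le f(z)+1$. With $r=\|x-z\|$, inequality (2) at $z$ now gives

$$\alpha r^\beta\le 1+\|\nabla f(z)\|\,r.$$

If $r>\mu$, each term on the right would be less than $\alpha r^\beta/2$. Hence $r\le\mu$. Both $x$ and $x+\hat x$ then lie in $z+(\mu+1)\mathbb B^n$, so $\nabla f(x)^T\hat x\le f(x+\hat x)-f(x)\le L$. □

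REMARK 2.1. Theorem 2.3 of [1] has the same assumptions and the same $\mu$ and $L$, but requires $\max\{\|P\|,\|Q\|\}\le\frac12\min\{\tau^{-1},(\tau L)^{-1}\}$. Its conclusions are

$$|V(P)-V(Q)|\le\tau L\|P-Q\|,\qquad \|X(P)-X(Q)\|\le k\|P-Q\|^{1/\beta},$$

where

$$k=(2\tau L/\alpha)^{1/\beta}+\tau\big(\min\{\tau^{-1},(\tau L)^{-1}\}\big)^{1-1/\beta}.$$

Dropping one term or the other from (3) gives both conclusions, with $k$ replaced by the smaller constant $(\tau L/\alpha)^{1/\beta}$.

REMARK 2.2. For $\beta=2$ the exponent $1/2$ cannot be increased. Failures of Lipschitz continuity of this kind are familiar in perturbation analysis [11]; here is an instance satisfying Assumptions 1 and 2. Take $f(x)=\|x\|^2$ on $\mathbb R^2$, $\hat x=(1,0)$, and

$$B(x)+B_0=\begin{pmatrix}x_1-1&0&0\\0&x_1+x_2&1\\0&1&x_1-x_2\end{pmatrix}.$$

For $a>0$ let $\delta=\sqrt{1+a^2}-1$, $P=\operatorname{diag}(0,a,-a)$ and $Q=P-\operatorname{diag}(0,\delta,\delta)$. Both matrices tend to $0$ as $a\to0$.

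The set $S(P)$ is given by $x_1\ge\sqrt{1+(x_2-a)^2}$. Minimizing $1+(x_2-a)^2+x_2^2$ shows that $X(P)$ has second coordinate $a/2$. The set $S(Q)$ contains $(1,0)$ and lies in the half-plane $x_1\ge1$, so $X(Q)=(1,0)$. As $\|P-Q\|=\delta\le a^2/2$, we obtain

$$\|X(P)-X(Q)\|\ge a/2\ge\big(\|P-Q\|/2\big)^{1/2}.$$

## 3. Applications

### 3.1. EXACT PENALTY FUNCTIONS

The penalty theorem of [1] follows from the usual argument, applied to the explicit feasible point of Lemma 2.1.

THEOREM 3.1. *Let Assumption 1 hold, let $f$ be Lipschitz on $\mathbb R^n$ with constant $L$, and let $\sigma>\tau L$. Then the minimizers of $h(x)=f(x)+\sigma\rho(x,0)$ over $\mathbb R^n$ are exactly the optimal solutions of* (SDP).

*Proof.* On $S(0)$ we have $h=f$. If $x\notin S(0)$, then $x'=x+\tau\rho(x,0)\hat x$ lies in $S(0)$, and $h(x')\le f(x)+\tau L\rho(x,0)<h(x)$. Thus every infeasible point is strictly improved by a feasible one, and the two problems have the same minimizers. □

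### 3.2. PATTERNED COVARIANCE MATRICES

Inequality (4) was derived without any restriction on the size of $P$ and $Q$. This gives a global bound for the statistical problem in [1, Section 3.2].

Let $B_0=0$ and $B_1=I$, and let $B_1,\ldots,B_n$ be linearly independent. Let $f(x)=\|B(x)-\bar B\|_F^2$, where $\bar B$ is a sample covariance matrix and $\|\cdot\|_F$ is the Frobenius norm. Define

$$D_{ij}=\operatorname{tr}(B_iB_j),\qquad \bar c_i=\operatorname{tr}(B_i\bar B),\qquad b=D^{-1}\bar c,\qquad \|x\|_D=(x^TDx)^{1/2}.$$

Then $f(x)$ differs from $\|x-b\|_D^2$ by a constant. Assumptions 1 and 2 hold with $\hat x=(1,0,\ldots,0)$, $\tau=1$, $\beta=2$ and $\alpha=\lambda_{\min}[D]$.

We have $\|\hat x\|_D=\sqrt m$ and $\|b\|_D\le\|\bar c\|/\sqrt\alpha$. Since $\|P\|\hat x\in S(P)$, the solution $x=X(P)$ satisfies

$$\nabla f(x)^T\hat x\le2\sqrt m\,\|x-b\|_D\le2\sqrt m\,\big\|\,\|P\|\hat x-b\,\big\|_D\le2m\|P\|+2\sqrt{m/\alpha}\,\|\bar c\|.$$

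By (4) and symmetry, for all $P$ and $Q$,

$$|V(P)-V(Q)|+\alpha\|X(P)-X(Q)\|^2\le\Big(2m\max\{\|P\|,\|Q\|\}+2\sqrt{m/\alpha}\,\|\bar c\|\Big)\|P-Q\|.$$

In the example worked out in [1], $m=4$ and $D=\operatorname{diag}(4,2,4,6)$. The factor in parentheses is then $8\max\{\|P\|,\|Q\|\}+2\sqrt2\,\|\bar c\|$. The Lipschitz constant obtained there for $V$ is $120+26\|\bar c\|$, for perturbations of norm at most $(240+52\|\bar c\|)^{-1}$.
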